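\documentclass[abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algpseudocode}
\setenumerate{label=(\roman*)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dct}{^{\widehat{\mathrm{II}}}}
\newcommand{\Est}{\textnormal{\textsc{Estimate}}}
\newcommand{\Loc}{\textnormal{\textsc{Locate}}}

\begin{document}
\title{Sparse Fast DCT for Noisy Vectors with Multi-block Support from $\OO(s+K\log N)$ Adaptive Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\x\in\RR^N$, $N=2^J$, be any vector with $\|\x\|_2\leq1$, and let $\sigma$ be its Euclidean distance from the vectors supported on $K$ intervals of total length $s$. For fixed $\varepsilon>0$ and given $K$, $s$ and $\delta\in(0,\frac12)$ we construct a randomized algorithm that adaptively reads $\OO(s+K\log N)$ entries of the discrete cosine transform of $\x$. With probability at least $9/10$ it returns $\x'$ with $\|\x-\x'\|_2\leq(1+\varepsilon)\sigma+\delta$. The bound on the number of samples depends neither on $\delta$ nor on the signal-to-noise ratio, and no non-cancellation condition is needed. In exact arithmetic the runtime is $s\,(\log\frac N\delta)^{\OO(1)}$. The same bounds hold for the discrete Fourier transform. For $\delta\leq\frac1{100}$ we also show that every adaptive algorithm needs $\Omega(s+K\log\frac NK)$ cosine samples. The sample count is therefore optimal if $K\leq N^{1-c}$ for a fixed $c>0$, or if $s\geq K\log K$.
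\end{abstract}
\textbf{Keywords.}\quad discrete cosine transform, sparse FFT, block sparsity, adaptive sampling
\newline
\textbf{AMS Subject Classification.}\quad 65T50, 68W20, 94A20.

\section{Introduction}
For vectors without special structure, the sampling requirements of sparse FFT algorithms are well understood. If a vector of length $N$ is close to an $s$-sparse one and the signal-to-noise ratio is polynomially bounded, then $\OO(s\log N)$ Fourier samples give an approximation whose Euclidean error is nearly best possible. This was shown by Indyk and Kapralov \cite{IK} and, with sublinear runtime, by Kapralov \cite{Kap}. Hassanieh, Indyk, Katabi and Price \cite{HIKP} proved that even adaptive methods need $\Omega(s\log\frac Ns/\log\log N)$ samples.

The logarithm pays for finding $s$ unrelated positions. If the significant entries lie in only $K$ intervals, one expects to pay it only $K$ times. For Gaussian measurements this is a basic result of model-based compressed sensing \cite{BCDH,CIHB}. For trigonometric samples it is harder to achieve.

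Bittens and Plonka \cite{BP} recover a vector supported on one interval of length $s$ from $\OO(s+s\log\frac Ns)$ entries of its discrete cosine transform (DCT). Their method first computes the entries of the block and then determines its position bit by bit. Its guarantee assumes exact data and a non-cancellation condition. Related deterministic methods are given in \cite{BP0,BZI,PW}. For arbitrary noise, the best result we know of is due to Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ}. They show that non-adaptive Fourier sampling needs $\Omega(s\log\frac Ns)$ samples in spite of the block structure. They also give an adaptive algorithm that uses $\OO^*(s+K\log(1+K)\log N)$ samples at constant signal-to-noise ratio, where $\OO^*$ hides lower-order factors. In general their bound carries a further factor that is logarithmic in the signal-to-noise ratio. For polynomially accurate data the gain over unstructured methods is therefore lost.

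We prove that $\OO(s+K\log N)$ adaptive samples suffice at every signal-to-noise ratio, with a runtime that is linear in $s$ up to logarithmic factors (Theorem \ref{thm:main}). We also prove the lower bound $\Omega(s+K\log\frac NK)$ for adaptive algorithms (Theorem \ref{thm:lower}). For a single interval, which is the setting of \cite{BP}, the sample complexity of robust recovery is thus $\Theta(s+\log N)$. Unlike the method in \cite{BP}, ours is randomized and uses complex numbers. Its constants are large, and we give neither a roundoff analysis nor numerical experiments.

\subsection{Notation and Problem Statement}
Let $N=2^J$ with $J\geq1$, and let $1\leq K\leq s\leq N$. The \emph{DCT-II} of $\x\in\RR^N$ is the orthogonal transform
\[
 x\dct_t\coloneqq\sqrt{\tfrac2N}\,c_t\sum_{l=0}^{N-1}x_l\cos\frac{t(2l+1)\pi}{2N},\qquad 0\leq t<N,
\]
where $c_0=1/\sqrt2$ and $c_t=1$ otherwise. A \emph{sample} is one entry of $\x\dct$, and its index may depend on the samples read before. By $\sigma_{K,s}(\x)$ we denote the Euclidean distance of $\x$ from the vectors that vanish outside a union of at most $K$ intervals of total length at most $s$. For $\|\x\|_2\leq1$ we want to find $\x'$ with
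\begin{equation}\label{eq:goal}
 \|\x-\x'\|_2\leq(1+\varepsilon)\,\sigma_{K,s}(\x)+\delta .
\end{equation}
The normalization only requires some upper bound on $\|\x\|_2$. A crude bound can be offset by a smaller $\delta$, which costs no samples.

Runtimes count exact arithmetic operations, comparisons, evaluations of elementary functions and draws of uniform random numbers. We write $e(\omega)\coloneqq\exp(2\pi\mathrm i\omega)$, and $|\omega|_\circ$ is the distance from $\omega$ to $\ZZ$. Norms without subscript are Euclidean. The relation $a\lesssim b$ means $a\leq Cb$ with an absolute constant $C$.

\subsection{Outline of the Paper}
In Section \ref{sec:prop} we cut the vector into blocks of length $m\approx s/K$ and collect the basic estimates. The algorithm lowers a threshold geometrically. In each round it subtracts the blocks already known and searches for those above the threshold. As in \cite{BP,PW}, a block is measured first, after which each bit of its position costs only $\OO(1)$ samples.

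The difficulty is that the known blocks have to be estimated more accurately in every round. Doing this with new samples would cost $s$ samples per round. We therefore reuse one set of samples throughout, although the known blocks then depend on these samples. Section \ref{sec:proc} provides three procedures for this situation. The first estimates known blocks, with an error bound that holds for all subsets of the significant blocks at once. The second measures the residual. The third locates new blocks and rarely reports an insignificant one. We combine them in Section \ref{sec:alg} and prove the lower bound in Section \ref{sec:lower}.

Several ingredients come from earlier work. Random dilations and the decoding of positions in groups of bits are taken from \cite{HIKP}. The reuse of samples goes back to \cite{IK}, and hashings of decreasing size to \cite{Kap}. Sampling in proportion to local energy was introduced for block sparsity in \cite{CKSZ}.

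\section{Properties of Snapshots and Random Windows}\label{sec:prop}
As in \cite{BP0} we pass to the reflected vector
\[
 \y\coloneqq2^{-1/2}(x_0,\dots,x_{N-1},x_{N-1},\dots,x_0)^T\in\RR^{2N}.
\]
Let $m$ be the power of two with $s/K\leq m<2s/K$, and put $n\coloneqq2N/m\geq2$ and $k\coloneqq6K$. We regard $\y$ as a \emph{block vector} $X=(X_i)_{i\in\ZZ_n}$ with $X_i\coloneqq(y_{im+u})_{u=0}^{m-1}$, and we write $w_i\coloneqq\|X_i\|$.

Let $\sigma_k$ be the norm of $X$ after its $k$ largest blocks have been deleted. A family of $2K$ intervals of total length $2s$ meets at most $2s/m+4K\leq k$ blocks, so
\begin{equation}\label{eq:reduction}
 \sigma_k\leq\sigma_{K,s}(\x),\qquad km\leq12s,\qquad\|X\|\leq1 .
\end{equation}
For a block vector $Z$ and $\tau\in\ZZ_n=\{0,\dots,n-1\}$ we call
\[
 \widehat Z(\tau)\coloneqq\sum_{i\in\ZZ_n}e(i\tau/n)\,Z_i\in\CC^m
\]
a \emph{snapshot}. For each $\tau$ the vectors $\varphi_{\tau,j}\coloneqq m^{-1/2}\big(e(-u\frac{\tau+nj}{2N})\big)_{u=0}^{m-1}$, $0\leq j<m$, form an orthonormal basis of $\CC^m$.

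\begin{lem}\label{lem:access}
Each coordinate $\langle\widehat X(\tau),\varphi_{\tau,j}\rangle$ is determined by at most one sample. Hence a snapshot of $X$ costs at most $m$ samples.
\end{lem}
\begin{proof}
The coordinate equals $m^{-1/2}f(\tau+nj)$, where $f(t)\coloneqq\sum_ly_l\,e(\frac{lt}{2N})$. For $0\leq t<N$ we have $f(t)=\sqrt N\,c_t^{-1}e(-\frac t{4N})\,x\dct_t$. Moreover $f(N)=0$ and $f(2N-t)=\overline{f(t)}$.
\end{proof}

The basis depends on $\tau$, but its coordinates have bounds that do not. We identify $v\in\CC^m$ with the polynomial $v(\omega)=\sum_uv_ue(u\omega)$ and define the quadratic forms
\[
 Q_j(v)\coloneqq\int_{j/m}^{(j+1)/m}\big(2|v(\omega)|^2+m^{-2}|v'(\omega)|^2\big)\,d\omega,\qquad0\leq j<m .
\]
\begin{lem}\label{lem:cell}
We have $|\langle v,\varphi_{\tau,j}\rangle|^2\leq Q_j(v)$ and $\|v\|^2\leq\sum_jQ_j(v)\leq42\|v\|^2$.
\end{lem}
\begin{proof}
The first left-hand side equals $|v(\omega)|^2/m$ at a point of $I=[\frac jm,\frac{j+1}m]$. Now use $|v(\omega)|^2\leq m\int_I|v|^2+2\int_I|vv'|$ and $2|vv'|\leq m|v|^2+|v'|^2/m$. The second claim follows from Parseval's identity and $2+4\pi^2<42$.
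\end{proof}

We call $E_j(Z)\coloneqq\frac1n\sum_\tau Q_j(\widehat Z(\tau))=\sum_iQ_j(Z_i)$ the \emph{energy of $Z$ in cell $j$}. For a guess $p=(p_j)_j\geq0$ of these energies, the \emph{deficit} is
\[
 \Delta(Z,p)\coloneqq\sum_{j:\,E_j(Z)>p_j}E_j(Z).
\]
By Lemma \ref{lem:cell},
\begin{equation}\label{eq:deficit}
 \|Z\|^2\leq\|p\|_1+\Delta(Z,p).
\end{equation}

A \emph{window} consists of the snapshots at $a+\alpha t$, $t=0,1,\dots$, where $a\in\ZZ_n$ and the odd residue $\alpha\in\ZZ_n$ are independent and uniformly distributed. We put $\omega_i\coloneqq\alpha i/n$. For every polynomial $F(\omega)=\sum_tF_te(t\omega)$,
\begin{equation}\label{eq:filter}
 \sum_tF_t\,\widehat Z(a+\alpha t)=\sum_iF(\omega_i)\,e(ia/n)\,Z_i .
\end{equation}
The terms on the right are orthogonal with respect to the average over $a$.

Let $D_L(\omega)\coloneqq\frac1L\sum_{t=0}^{L-1}e(t\omega)$ and $g_L(\omega)\coloneqq\min\{1,(L|\omega|_\circ)^{-2}\}$. Then $|D_L(\omega)|\leq\min\{1,(2L|\omega|_\circ)^{-1}\}$, and for $|\omega'|\leq\frac1{4L}$ we have
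\begin{equation}\label{eq:kernel}
 |D_L(\omega')|\geq0.9,\qquad|D_L(\omega+\omega')|^2\leq2g_L(\omega).
\end{equation}
The next lemma is standard, see \cite{HIKP}.

\begin{lem}\label{lem:hash}
For $i\neq i'$ and $\rho\geq0$ we have $\PP(|\omega_i-\omega_{i'}|_\circ\leq\rho)\leq4\rho$. Consequently $\EE\,g_L(\omega_i-\omega_{i'})\leq8/L$.
\end{lem}
\begin{proof}
Modulo $1$ the difference is uniformly distributed on the $n'/2$ odd multiples of $1/n'$, for some power of two $n'\geq2$. At most $2\rho n'$ of them lie within distance $\rho$ of $0$. The expectation is therefore at most $\int_0^14L^{-1}y^{-1/2}\,dy$.
\end{proof}

Fix integers $\kappa,L\geq1$. An index $i\in U\subset\ZZ_n$ is \emph{separable from $U$} if the following two conditions hold. First, $i$ has at most $\kappa$ \emph{neighbours}, that is, indices $i'\in U\setminus\{i\}$ with $|\omega_{i'}-\omega_i|_\circ\leq\kappa/L$. Second, there is a polynomial $r(\omega)=\sum_{t=0}^{2L-1}r_te(t\omega)$ with
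\begin{equation}\label{eq:separable}
 r(\omega_i)=1,\qquad r(\omega_{i'})=0\ \text{ for all neighbours }i',\qquad\sum_t|r_t|^2\leq4/L .
\end{equation}
Such a polynomial satisfies $|r|\leq\sqrt8$. A separable index remains separable when other indices are removed from $U$.

\begin{lem}\label{lem:separable}
For fixed $U$, the expected number of indices that are not separable from $U$ is at most $36|U|^2/L$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:hash} and Markov's inequality, the first condition fails for at most $4|U|^2/L$ indices on average. Let $U_1$ consist of those $i\in U$ for which $\omega_i$ has distance at least $2/L$ from all other $\omega_{i'}$, $i'\in U$. Put $U_2\coloneqq U\setminus U_1$, so that $\EE|U_2|\leq8|U|^2/L$.

Let $\psi_i\coloneqq(e(t\omega_i))_{t=0}^{L-1}$. By the inequality of Montgomery and Vaughan \cite{MV}, such vectors with $\rho$-separated frequencies have a Gram matrix with spectrum in $[L-\rho^{-1},L+\rho^{-1}]$. For $U_1$ this interval is $[L/2,3L/2]$. Hence each $\psi_i$, $i\in U_1$, has squared distance at least $L/2$ from the span of the other $\psi_{i'}$, $i'\in U_1$.

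Let $P$ be the orthogonal projection onto the span of the $\psi_{i'}$, $i'\in U_2$. Then $\sum_{i\in U_1}\|P\psi_i\|^2\leq\frac32L|U_2|$. So all but at most $3|U_2|$ of the $\psi_i$, $i\in U_1$, have squared distance at least $L/2$ from this span too.

For such an $i$ we obtain two polynomials of degree less than $L$ that equal $1$ at $\omega_i$ and have squared coefficient norm at most $2/L$. One vanishes at the frequencies of $U_1\setminus\{i\}$, the other at those of $U_2$. Both are bounded by $\sqrt2$, so their product satisfies \eqref{eq:separable}. Thus the second condition fails for at most $4|U_2|$ indices.
\end{proof}

A few random snapshots may miss most of the energy in a cell. What they miss, however, is carried by a small set.

\begin{lem}\label{lem:rare}
Let $\xi\colon\ZZ_n\to[0,\infty)$, and let $\bar\xi$ be its mean over $B$ independent uniform points. If $R$ is a smallest set with $\frac1n\sum_{\tau\notin R}\xi(\tau)\leq2\bar\xi$, then $\EE|R|/n\leq8/B$.
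\end{lem}
\begin{proof}
Let $\xi_1\geq\dots\geq\xi_n$ be the values of $\xi$. Fix $l\geq1$, and let $\mu$ be the mean of $\min\{\xi,\xi_l\}$ over $\ZZ_n$, so that $\mu\geq l\xi_l/n$. If $|R|\geq l$, then $2\bar\xi<\frac1n\sum_{l'\geq l}\xi_{l'}\leq\mu$, and in particular $\xi_l>0$. In this case the sample mean of $\min\{\xi,\xi_l\}$ is less than $\mu/2$. By Chernoff's bound this has probability at most $\exp(-\frac{B\mu}{8\xi_l})\leq\exp(-\frac{Bl}{8n})$. Now sum over $l$.
\end{proof}

\section{Iterative Sparse Procedures}\label{sec:proc}
Every residual $Z$ below differs from $X$ by a known block vector, so Lemma \ref{lem:access} applies to it. Evaluating $l$ known blocks on a window of length $l'$ amounts to $m$ products with a transposed Vandermonde matrix. Like multipoint evaluation, each product takes $\OO((l+l')\log^2(l+l'))$ operations \cite{BLS}. From now on $L$ is a power of two, and $\widetilde\OO$ hides powers of $\log(LN/\delta)$.

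\subsection{Known Blocks: Estimation from Reused Samples}
A \emph{table of size $L$} consists of three windows of length $6L_q$, where $L_q\coloneqq2^{-q}L$, for each level $q=0,\dots,\log_2L$. All windows are independent. The table costs $\OO(Lm)$ samples. On level $q$, separability refers to the parameter $L_q$, and we use the kernel
\[
 \Psi_q\coloneqq D_{L_q}^2\prod_{l=1}^{L_q}D_{\lceil L_q/l^2\rceil}.
\]
Its degree is less than $4L_q$, and it satisfies $\Psi_q(0)=1$ and $|\Psi_q|\leq g_{L_q}$. If $|\omega|_\circ>\kappa/L_q$, then each factor with $l^2\leq\kappa$ has modulus at most $1/2$, so $|\Psi_q(\omega)|\leq2^{-\lfloor\sqrt\kappa\rfloor}$.

For $S\subset\ZZ_n$ the procedure $\Est(S)$ starts with $S_0\coloneqq S$ and passes through the levels. Let $Y$ be $X$ minus the estimates made before level $q$. Every $i\in S_q$ that is separable from $S_q$ in all three windows is treated as follows.
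\begin{enumerate}[label=\arabic*)]
\item In each window take the minimum norm solution $r$ of \eqref{eq:separable}. Apply $F(\omega)\coloneqq r(\omega)\Psi_q(\omega-\omega_i)$ to $Y$ as in \eqref{eq:filter}, and multiply by $e(-ia/n)$.
\item Among the three resulting vectors choose a member of a closest pair. This is the estimate of $X_i$.
\end{enumerate}
The other indices of $S_q$ form $S_{q+1}$. Blocks that are never treated get the estimate $0$.

To make step 1) fast, we compute $\widetilde Y_b\coloneqq\sum_{t<6L_q}e(-\frac{tb}{8L_q})\widehat Y(a+\alpha t)$, $0\leq b<8L_q$, by FFT. The filter output is $\frac1{8L_q}\sum_bF(\frac b{8L_q})\widetilde Y_b$, and we keep only the terms with $|\frac b{8L_q}-\omega_i|_\circ\leq\kappa/L_q$.

The omitted terms and the blocks of $S_q\setminus\{i\}$ that are not neighbours of $i$ contribute at most $CL\,2^{-\sqrt\kappa}\sum_{i'}\|Y_{i'}\|$. The last sum is at most $\sqrt n$ on level $0$ and grows by a factor of at most $CLn$ per level. We can therefore fix $\kappa=\widetilde\OO(1)$ such that these two contributions total at most $\delta/\sqrt L$. The polynomial $r$ is a combination of at most $\kappa+1$ shifted Dirichlet kernels, whose Gram matrix is explicit. Hence $\Est(S)$ takes $\widetilde\OO((L+|S|)m)$ operations.

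\begin{thm}\label{thm:estimate}
Fix $H\subset\ZZ_n$ with $|H|\leq h\leq L$, and put $\sigma_H^2\coloneqq\sum_{i\notin H}w_i^2+\delta^2$. There are an event $\mathcal G$ with $1-\PP(\mathcal G)\lesssim h/L$ and a map $\Phi\colon[0,\infty)^H\to[0,\infty)^H$, both functions of the random table, with the following properties.
\begin{enumerate}
\item On $\mathcal G$, for every $S\subset H$, the residual $Z=X-\Est(S)$ satisfies $\|Z_i\|\leq\Phi(w\one_{H\setminus S})_i$ for all $i\in H$.
\item The map $\Phi$ is monotone. If the table is fixed and $v\geq0$ is random with $\EE v_i^2\leq\bar v_i^2$ for all $i$, then $\EE\,\Phi(v)_i^2\leq\Phi(\bar v)_i^2$ for all $i$.
\item If $v$ is fixed and the table is random, then
\[
 \EE\|\Phi(v)\|_1^2\lesssim\|v\|_1^2+h\sigma_H^2,\qquad
 \EE\|\Phi(v)-v\|^2\lesssim\frac hL\big(\|v\|^2+\sigma_H^2\big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Put $h_q\coloneqq8^{-q}h$ and $H_0\coloneqq H$. Let $H_{q+1}$ consist of those $i\in H_q$ that fail to be separable from $H_q$ in some window of level $q$. If this set has more than $h_{q+1}$ elements, we replace it by the empty set. By Lemma \ref{lem:separable} this happens with probability at most $108h_q^2/(L_qh_{q+1})=864\cdot4^{-q}h/L$. Let $\mathcal G$ be the event that it never happens. Note that $H_q$ depends only on the earlier levels, and that the set left after the last level is empty.

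For $i\in H$ and a window of level $q$ define $\eta_i\geq0$ by
\[
 \eta_i^2\coloneqq\frac1{2L_q}\sum_{t=0}^{2L_q-1}\Big\|\sum_{i'\notin H}\Psi_q(\omega_{i'}-\omega_i)\,e\big(i'(a+\alpha t)/n\big)X_{i'}\Big\|^2 .
\]
Orthogonality and Lemma \ref{lem:hash} give $\EE\eta_i^2\leq8\sigma_H^2/L_q$. Starting from $z^{(0)}\coloneqq v$, we form for each window of level $q$ the number
\[
 y_i\coloneqq\sum_{i'\in H\setminus\{i\}}g_{L_q}(\omega_i-\omega_{i'})\,z^{(q)}_{i'}+\eta_i+\frac\delta{\sqrt{L_q}} .
\]
If $y_{i,1},y_{i,2},y_{i,3}$ are its values for the three windows, we set
\[
 z_i^{(q+1)}\coloneqq z_i^{(q)}+9\cdot\one_{H_q}(i)\,\big(y_{i,1}y_{i,2}+y_{i,1}y_{i,3}+y_{i,2}y_{i,3}\big)^{1/2}.
\]
The last vector of this recursion is $\Phi(v)$.

(i) Separability passes to subsets, so on $\mathcal G$ we have $S_q\subset H_q$ for all $q$. In particular, every $i\in S$ is treated on some level. Assume inductively that $\|Y_{i'}\|\leq z^{(q)}_{i'}$ for $i'\in H\setminus S_q$, and let $i$ be treated on level $q$.

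The filter in step 1) reproduces $X_i$ and annihilates the neighbours of $i$. The blocks in $H\setminus S_q$ contribute at most $\sqrt8$ times the sum in the definition of $y_i$. By the Cauchy--Schwarz inequality and \eqref{eq:separable}, the blocks outside $H$ contribute at most $\sqrt8\,\eta_i$. By the choice of $\kappa$, the error in each window is thus at most $3y_i$.

Suppose that two of the three vectors have error at most $\rho$. A closest pair contains one of them and has diameter at most $2\rho$, so the chosen vector has error at most $3\rho$. The error of the estimate is therefore at most $9$ times the median of $y_{i,1},y_{i,2},y_{i,3}$, which is at most $z_i^{(q+1)}$.

(ii) Both claims follow by induction on $q$. For the second, apply Minkowski's inequality to the sums and the Cauchy--Schwarz inequality to the products.

(iii) Given the earlier levels, $y_{i,1},y_{i,2},y_{i,3}$ are independent, and their means are $\lesssim\|z^{(q)}\|_1/L_q+\sigma_H/\sqrt{L_q}$. With $\nu_q^2\coloneqq\EE\|z^{(q)}\|_1^2$ we obtain
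\begin{equation}\label{eq:increment}
 \big(\EE\|z^{(q+1)}-z^{(q)}\|^2\big)^{1/2}\lesssim\sqrt{h_q}\Big(\frac{\nu_q}{L_q}+\frac{\sigma_H}{\sqrt{L_q}}\Big)
 \leq2^{-q/2}\sqrt{\frac hL}\Big(\frac{\nu_q}{\sqrt L}+\sigma_H\Big).
\end{equation}
The increment has at most $h_q$ nonzero entries. Hence $\nu_{q+1}\leq(1+Ch_q/L_q)\nu_q+Ch_q\sigma_H/\sqrt{L_q}$, and so $\nu_q\lesssim\|v\|_1+\sqrt h\,\sigma_H$ for all $q$. For the second bound, sum \eqref{eq:increment} over $q$ and use $\|v\|_1\leq\sqrt L\,\|v\|$.
\end{proof}

\subsection{Measuring the Residual}
The effort spent in a round is determined from one further window of length $2L$, the \emph{control window}. Write $D_L(\omega)^2=\sum_tG_te(t\omega)$, so that $0\leq G_t\leq1/L$ and $\sum_tG_t=1$. We define
\begin{gather*}
 p_j(Z)\coloneqq4\sum_tG_t\,Q_j\big(\widehat Z(a+\alpha t)\big),\\
 U_b(Z)\coloneqq\sum_tG_t\,e\big(-\tfrac{tb}{2L}\big)\widehat Z(a+\alpha t),\qquad
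 V(Z)\coloneqq\sum_{b=0}^{2L-1}\|U_b(Z)\| .
\end{gather*}
Thus $p(Z)$ is a guess for the cell energies, and $V(Z)$ is a guess for the sum of the norms of the significant blocks. The $Q_j$ are integrals of one trigonometric polynomial over equal intervals, so FFTs give all these quantities in $\widetilde\OO(Lm)$ operations.

\begin{lem}\label{lem:control}
Fix $H\subset\ZZ_n$. There are nonnegative functions $\zeta$ and $\zeta_i$, $i\in H$, of the control window, with $\EE\zeta^2\leq\sigma_H^2$ and $\EE\zeta_i^2\leq16\sigma_H^2/L$, for which the following holds. For $z\in[0,\infty)^H$ put
\[
 \Gamma(z)\coloneqq\sum_{i\neq i'}g_L(\omega_i-\omega_{i'})z_iz_{i'}+\zeta^2+\sigma_H^2,\qquad
 \Gamma_i(z)\coloneqq\sum_{i'\neq i}g_L(\omega_i-\omega_{i'})z_{i'}+\zeta_i .
\]
Let $Z$ agree with $X$ outside $H$, and let $\|Z_i\|\leq z_i$ on $H$. Then, for every $I\subset H$,
\begin{gather*}
 \Delta(Z,p(Z))\lesssim\Gamma(z),\qquad\|p(Z)\|_1\lesssim\|z\|^2+\Gamma(z),\\
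 \sum_{i\in I}\big(0.8\|Z_i\|-2\Gamma_i(z)\big)\leq V(Z)\lesssim\|z\|_1+\sqrt L\,\zeta .
\end{gather*}
\end{lem}
\begin{proof}
Split $Z=Z'+Z''$ into its parts on and outside $H$, so that $Z''$ is fixed. Let $b(i)/(2L)$ be a grid point closest to $\omega_i$, and set
\[
 \zeta^2\coloneqq\sum_tG_t\|\widehat{Z''}(a+\alpha t)\|^2,\qquad\zeta_i\coloneqq\|U_{b(i)}(Z'')\| .
\]
The moment bounds follow from orthogonality, \eqref{eq:kernel} and Lemma \ref{lem:hash}.

Expanding the quadratic forms and using Lemma \ref{lem:cell}, we find
\[
 \sum_j\big|\tfrac14p_j(Z')-E_j(Z')\big|\leq42\sum_{i\neq i'}g_L(\omega_i-\omega_{i'})z_iz_{i'},\qquad\|p(Z'')\|_1\lesssim\zeta^2 .
\]
Since $p_j(Z)\leq2p_j(Z')+2p_j(Z'')$, the bound on $\|p(Z)\|_1$ follows. Likewise $p_j(Z')\leq2p_j(Z)+2p_j(Z'')$, and $E_j(Z)=E_j(Z')+E_j(Z'')$. Therefore $E_j(Z)\leq\frac12p_j(Z)+d_j$ with $d_j\geq0$ and $\sum_jd_j\lesssim\Gamma(z)$. If $E_j(Z)>p_j(Z)$, then $E_j(Z)\leq2d_j$. This bounds the deficit.

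By \eqref{eq:filter} and \eqref{eq:kernel} we have $\|U_{b(i)}(Z)\|\geq0.8\|Z_i\|-2\Gamma_i(z)$. The right-hand side is nonpositive if another $i'\in I$ has $b(i')=b(i)$ and $\|Z_{i'}\|\geq\|Z_i\|$. Summing over $I$ gives the lower bound on $V(Z)$. The upper bound follows from $\sum_b|D_L(\omega-\frac b{2L})|^2=2$ and $\sum_b\|U_b(Z'')\|^2\leq2\zeta^2$, both of which are consequences of Parseval's identity.
\end{proof}

\subsection{Unknown Blocks: Location and Verification}
The procedure $\Loc(Z,p,B,\theta)$ receives a residual $Z$, a guess $p$ of its cell energies, an integer $B\geq1$ and a threshold $\theta>0$. All its random choices are new. For a window of length $B$ write
\[
 U_Z(\omega,a)\coloneqq\frac1B\sum_{t=0}^{B-1}e(-t\omega)\widehat Z(a+\alpha t)=\sum_iD_B(\omega_i-\omega)\,e(ia/n)\,Z_i .
\]
Reading this window would cost $Bm$ samples. A \emph{probe at $(\alpha,a)$} uses only $A_1B$ samples, where $A_1$ is a large absolute integer. It draws $A_1B$ independent pairs $(t,j)$, with $t$ uniform in $\{0,\dots,B-1\}$ and $j$ chosen independently from a distribution $\pi$. With $\tau=a+\alpha t$ it returns the function
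\[
 U^*(\omega)\coloneqq\frac1{A_1B}\sum_{(t,j)}\frac{e(-t\omega)}{\pi_j}\,\langle\widehat Z(\tau),\varphi_{\tau,j}\rangle\,\varphi_{\tau,j}.
\]
The procedure has four steps.
\begin{enumerate}[label=\arabic*)]
\item \emph{Pilot.} Read $B$ independent uniform snapshots. Let $p_j'$ be $p_j$ plus twice the mean of $Q_j$ over these snapshots. Put $\pi\coloneqq p'/\|p'\|_1$, or let $\pi$ be uniform if $p'=0$.
\item \emph{Shapes.} Read one window $(\alpha,a_0)$ of length $B$. For $0\leq b<2B$ let $v_b$ be the unit vector in the direction of $U_Z(\frac b{2B},a_0)$, or any unit vector if this is zero.
\item \emph{Positions.} A \emph{trial with difference $d$} draws a uniform $a$ and makes probes at $(\alpha,a+d)$ and $(\alpha,a)$. For each $b$ it forms the quotient of the two values $\langle U^*(\frac b{2B}),v_b\rangle$. An index $i'$ \emph{passes} for $b$ if this quotient is within $1/2$ of $e(i'd/n)$.

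For every $b$ we determine a \emph{candidate} $i_b$ in groups of $l\coloneqq\lceil\log_2\log_2(2n)\rceil$ bits. Suppose that $i_b$ is known modulo $n_1$, initially with $n_1=1$, and let $n_2\coloneqq\min\{2^ln_1,n\}$. Make $Cl$ trials, common to all $b$, whose differences are independent uniform multiples of $n/n_2$. Extend $i_b$ to the residue modulo $n_2$ that passes most often.
\item \emph{Verification.} If $\|p'\|_1>B\theta^2$, accept nothing. Otherwise make $\OO(\log(2L))$ probes, each at a new random pair $(\alpha',a')$. Accept $i_b$ if the median of the values $|\langle U^*(\alpha'i_b/n),v_b\rangle|$ is at least $3\theta/4$.
\end{enumerate}
The output is the set of accepted candidates. The list of candidates itself does not depend on $\theta$. The procedure reads $\OO(B(m+\log(LN)))$ samples. If $X-Z$ has at most $h$ nonzero blocks, it takes $\widetilde\OO((B+h)m)$ operations.

\begin{thm}\label{thm:locate}
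There is an absolute constant $A\geq1$ with the following property. If $B\theta^2\geq A(\|Z\|^2+\|p\|_1)$, then there is an event $\mathcal B$ with $\PP(\mathcal B)\lesssim\Delta(Z,p)/(B\theta^2)$ such that
\begin{enumerate}
\item for each $i$ with $\|Z_i\|\geq\theta$, the probability that $\mathcal B$ does not occur and $i$ is not accepted is at most $1/16$;
\item the probability that $\mathcal B$ does not occur and some $i$ with $\|Z_i\|\leq\theta/2$ is accepted is at most $B/L^2$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{The pilot.} Let $R_j\subset\ZZ_n$ be a smallest set with
\[
 \frac1n\sum_{\tau\notin R_j}Q_j(\widehat Z(\tau))\leq\max\{p_j',B\theta^2\pi_j\}.
\]
Put $\varrho_j\coloneqq|R_j|/n$ and $\beta^2\coloneqq\sum_j\varrho_jE_j(Z)$. If $E_j(Z)\leq p_j$, then $R_j$ is empty. Lemma \ref{lem:rare} therefore gives $\EE\beta^2\leq8\Delta(Z,p)/B$, and the event $\mathcal B\coloneqq\{\beta>\theta/A_1\}$ has the asserted probability.

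The event $\|p'\|_1>B\theta^2$ has probability at most $84/A$, and on it nothing is accepted. From now on we fix a pilot for which neither event occurs. The maximum above then equals $B\theta^2\pi_j$.

Define a block vector $\widetilde Z$ by deleting the coordinate of $\widehat Z(\tau)$ along $\varphi_{\tau,j}$ whenever $\tau\in R_j$. Then $\|\widetilde Z\|\leq\|Z\|$. For every $i$ and every unit vector $v$, Fourier inversion and Lemma \ref{lem:cell} yield
\begin{equation}\label{eq:bias}
 |\langle Z_i-\widetilde Z_i,v\rangle|\leq\sum_j\big(\varrho_jE_j(Z)Q_j(v)\big)^{1/2}\leq7\beta\leq\theta/100 .
\end{equation}

\emph{A single probe.} Fix $\alpha$, $\omega$ and a unit vector $v$, and let $a$ be uniform. If $\varrho_j>0$, then $B\theta^2\pi_j<E_j(Z)$. So the probe draws a pair with $\tau\in R_j$ with probability at most
\[
 A_1B\sum_j\pi_j\varrho_j\leq A_1\beta^2/\theta^2\leq1/A_1 .
\]
Otherwise it coincides with the probe of $\widetilde Z$. For that probe, $\langle U^*(\omega),v\rangle$ has conditional mean $\langle U_{\widetilde Z}(\omega,a),v\rangle$ given $a$. Cells with $\pi_j=0$ cause no bias, because the corresponding coordinates of $\widetilde Z$ vanish. By the definition of $R_j$, the conditional variance averaged over $a$ is at most $\frac1{A_1B}\sum_jB\theta^2Q_j(v)\leq42\theta^2/A_1$. For large $A_1$ we conclude that
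\begin{equation}\label{eq:probe}
 \PP\big(|\langle U^*(\omega)-U_{\widetilde Z}(\omega,a),v\rangle|>\theta/100\big)\leq1/200 .
\end{equation}

\emph{Verification.} Fix a candidate $i$ with shape $v$. By Lemma \ref{lem:hash},
\[
 \EE\|U_{\widetilde Z}(\alpha'i/n,a')-e(ia'/n)\widetilde Z_i\|^2\leq8\|Z\|^2/B\leq8\theta^2/A .
\]
Combine this with \eqref{eq:bias} and \eqref{eq:probe}. For large $A$, each value in step 4) is within $3\theta/100$ of $|\langle Z_i,v\rangle|$ with probability at least $0.99$. Hence so is the median, except with probability $1/(100L^2)$. There are at most $2B$ candidates, and (ii) follows.

\emph{Shape and position.} Let $\|Z_i\|\geq\theta$, and let $b/(2B)$ be a grid point closest to $\omega_i$. By \eqref{eq:kernel} and Lemma \ref{lem:hash}, the interference
\[
 \sum_{i'\neq i}\big|D_B(\omega_{i'}-\tfrac b{2B})\big|^2\big(\|Z_{i'}\|^2+\|\widetilde Z_{i'}\|^2\big)
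\]
has expectation at most $32\theta^2/A$. So, except with probability $\OO(A^{-1/2})$, it is at most $\theta^2/\sqrt A$, and the blocks $i'\neq i$ contribute at most $\theta/100$ to $U_Z(\frac b{2B},a_0)$. Fix such $\alpha$ and $a_0$. Since $|D_B(\omega_i-\frac b{2B})|\geq0.9$, we then have
\begin{equation}\label{eq:shape}
 |\langle Z_i,v_b\rangle|\geq\|Z_i\|-\theta/45\geq0.97\,\theta .
\end{equation}
By \eqref{eq:bias}, the number $c\coloneqq D_B(\omega_i-\frac b{2B})\langle\widetilde Z_i,v_b\rangle$ satisfies $|c|\geq0.8\,\theta$. By \eqref{eq:probe} and the bound on the interference, a probe at $(\alpha,a)$ with uniform $a$ gives a value within $\theta/50$ of $c\,e(ia/n)$ with probability at least $0.99$. In each trial the quotient is thus within $0.1$ of $e(id/n)$ with probability at least $0.98$, and then $i$ passes.

If $i'\not\equiv i\bmod n_2$, then $e((i-i')d/n)$ is uniform on a group of roots of unity that contains $-1$. So $i'$ passes with probability at most $0.52$. For large $C$, Hoeffding's inequality shows that a group of bits is decoded wrongly with probability at most $2^{-l}/100$. There are at most $2^l$ groups, so $i_b=i$ with probability at least $0.99$. By \eqref{eq:shape}, this candidate is accepted whenever its median is accurate. For large $A$ the exceptional probabilities add up to less than $1/16$.
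\end{proof}

\section{The Sparse DCT Algorithms}\label{sec:alg}
Throughout this section $\sigma^2\coloneqq\sigma_k^2+\delta^2$. The algorithms do not know $\sigma$.

\subsection{Finding the Dominant Blocks}
Algorithm \ref{alg:support} uses one table and one control window in all rounds. It reads new samples only when the control window indicates that a block above the threshold may be present. The absolute constant $C_0$ is fixed in the proof below.

\begin{algorithm}[ht]
\caption{Dominant Blocks}\label{alg:support}
\begin{algorithmic}[1]
\Require Access to $\x\dct$, where $\|\x\|_2\leq1$, and the parameters $k$, $m$, $\delta$.
\State $L\gets$ the smallest power of two with $L\geq C_0k$
\State Read a table of size $L$ and an independent control window.
\State $S\gets\emptyset$, \ $\lambda\gets0$, \ $B_{\mathrm{tot}}\gets0$
\For{$\ell=0,1,\dots$ as long as $\theta_\ell\coloneqq2^{-\ell}\geq\delta/\sqrt k$}
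 \State Compute $\Est(S)$, and let $Z$ denote $X-\Est(S)$.
 \State $p\gets p(Z)$, \ $\lambda\gets\lambda/3+2V(Z)$, \ $u\gets\lambda/\theta_\ell+2\|p\|_1/\theta_\ell^2$\label{line:u}
 \If{$u\geq1$}
  \State $B\gets\lceil Au\rceil$, \ $B_{\mathrm{tot}}\gets B_{\mathrm{tot}}+B$
  \State \textbf{if} $B_{\mathrm{tot}}>L$ \textbf{then} leave the loop\label{line:budget}
  \State $S\gets S\cup\Loc(Z,p,B,\theta_\ell)$
 \EndIf
\EndFor
\Ensure $S$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:support}
Let $\|X\|\leq1$ and $\delta\in(0,\frac12)$. Algorithm \ref{alg:support} reads $\OO(k(m+\log N))$ samples, takes $\widetilde\OO(km)$ operations and returns a set $S$ with $|S|=\OO(k)$. With probability at least $0.97$ we have $\sum_{i\notin S}w_i^2\lesssim\sigma^2$.
\end{thm}
\begin{proof}
The bounds on samples, runtime and $|S|$ follow from line \ref{line:budget} and the fact that there are $\OO(\log\frac N\delta)$ rounds. Put $\gamma\coloneqq k/L\leq1/4$. Until the end of the proof, implied constants do not depend on $\gamma$. Let $S^\ell$ be the set $S$ at the start of round $\ell$. Let $Z^\ell$, $\lambda_\ell$ and $u_\ell$ be the values after line \ref{line:u}, and put $\Delta_\ell\coloneqq\Delta(Z^\ell,p(Z^\ell))$.

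\emph{Step 1: Comparison quantities.} Let $H\coloneqq\{i:w_i\geq\sigma/\sqrt k\}$. Then $|H|\leq2k$ and $\sigma_H^2\leq2\sigma^2$. We use Theorem \ref{thm:estimate} and Lemma \ref{lem:control} with this $H$ and with $h=2k$. For $i\in H$ put
\[
 v_i^\ell\coloneqq\min\Big\{w_i,\frac{\theta_\ell^2}{4w_i}\Big\}\leq\frac{\theta_\ell}2,\qquad\Lambda_\ell\coloneqq\|v^\ell\|_1 .
\]
For $r\geq0$ let $H^{(r)}\coloneqq\{i\in H:\theta_{r+1}<w_i\leq\theta_r\}$, $M_r\coloneqq\sum_{i\in H^{(r)}}w_i$ and $W_r\coloneqq\sum_{r'\geq r}M_{r'}$. None of these quantities is random. With $\Lambda_{-1}\coloneqq0$ we have
\begin{equation}\label{eq:canonical}
 \Lambda_\ell\leq\frac{\Lambda_{\ell-1}}4+W_\ell,\qquad
 \sum_\ell\frac{\Lambda_\ell}{\theta_\ell}\lesssim k,\qquad
 \sum_r\frac{W_r}{\theta_r}\lesssim k .
\end{equation}
The first bound holds because $v_i^\ell=v_i^{\ell-1}/4$ if $w_i>\theta_\ell$. The others follow by summing geometric series for each $i$.

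Let $\ell^*$ be the first $\ell\geq0$ with $\theta_\ell\Lambda_\ell<\sigma^2/\gamma$. We only analyse the rounds $\ell<\ell^*$, since later rounds can only enlarge $S$. The sequence $(\Lambda_\ell)_{\ell\geq0}$ is nonincreasing, and $\Lambda_\ell\leq k\theta_\ell$. Hence
\begin{equation}\label{eq:stop}
 \theta_\ell\geq\frac\sigma{\sqrt{\gamma k}}\quad\text{for }\ell<\ell^*,\qquad
 \sum_{\ell<\ell^*}\frac{\sigma^2}{\theta_\ell\Lambda_\ell}\leq2\gamma .
\end{equation}
In particular, these rounds satisfy the loop condition. For each nonempty class $H^{(r)}$ let $\ell(r)$ be the first $\ell\geq0$ with $\Lambda_\ell\leq12W_r$.

Set $z^\ell\coloneqq\Phi(w\one_{H\setminus S^\ell})$. This vector is nonincreasing in $\ell$. We say that round $\ell$ \emph{fails} if one of the following occurs:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{i\in H^{(r)}}\Gamma_i(z^\ell)>M_r/20$ for some $r$ with $\ell(r)=\ell$;
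\item $\Delta_\ell>\theta_\ell\Lambda_\ell$;
\item the loop is left in line \ref{line:budget};
\item in the call of \Loc, the event $\mathcal B$ occurs or an index $i$ with $\|Z_i^\ell\|\leq\theta_\ell/2$ is accepted.
\end{enumerate}
Let $\chi_\ell$ be the indicator of the event that $\mathcal G$ holds and no round before $\ell$ fails.

\emph{Step 2: Rounds without failure.} Let $\ell<\ell^*$ and $\chi_\ell=1$. Every $i\in S^\ell$ has $w_i>\theta_{\ell-1}/2=\theta_\ell$. So $S^\ell\subset H$ by \eqref{eq:stop}, and Theorem \ref{thm:estimate} gives $\|Z_i^\ell\|\leq z_i^\ell$ on $H$. Moreover $Z_i^\ell=X_i$ whenever $w_i\leq\theta_\ell$.

Suppose in addition that (a) and (b) do not occur in round $\ell$. Let $I$ be the union of the nonempty classes $H^{(r)}$ with $r\geq\ell$ and $12W_r\geq\Lambda_\ell$. Then $\sum_{i\in I}w_i\geq W_\ell-\Lambda_\ell/12$. For each of these classes $\ell(r)\leq\ell$, so $\sum_{i\in H^{(r)}}\Gamma_i(z^\ell)\leq M_r/20$ by monotonicity. Lemma \ref{lem:control} yields
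\[
 V(Z^\ell)\geq0.7\,(W_\ell-\Lambda_\ell/12).
\]
It follows by induction, starting from $\lambda_{-1}=0$, that $\lambda_\ell\geq\Lambda_\ell$. Indeed, by \eqref{eq:canonical},
\[
 \lambda_\ell\geq\frac{\Lambda_{\ell-1}}3+1.4\,W_\ell-\frac{1.4}{12}\Lambda_\ell\geq\Big(\frac43-\frac{1.4}{12}\Big)\Lambda_\ell\geq\Lambda_\ell .
\]
Together with \eqref{eq:deficit} this shows that
\begin{equation}\label{eq:adequate}
 u_\ell\theta_\ell^2\geq\|Z^\ell\|^2+\|p(Z^\ell)\|_1\qquad\text{and}\qquad u_\ell\theta_\ell^2\geq\theta_\ell\Lambda_\ell .
\end{equation}
If $u_\ell<1$, then $S^\ell$ already contains every $i$ with $w_i\geq\theta_\ell$. If $u_\ell\geq1$, then $B=\lceil Au_\ell\rceil$ satisfies the hypothesis of Theorem \ref{thm:locate}.

\emph{Step 3: Removing the dependence on the reused samples.} Let $\mathcal T$ denote the table together with the control window, and let $\ell\leq\ell^*$. For $i\in H$ let $n_i$ be the number of rounds $\ell'<\ell$ with $\theta_{\ell'}\leq w_i$. Then $w_i<2^{n_i+1}\theta_\ell$. Since \Loc\ uses new randomness, Step 2 and Theorem \ref{thm:locate}(i) give
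\[
 \PP(\chi_\ell=1,\ i\notin S^\ell\mid\mathcal T)\leq16^{-n_i}.
\]
As $4^{-n_i}w_i\leq16v_i^\ell$, it follows that
\begin{equation}\label{eq:missed}
 \EE\big[\chi_\ell\,w_i^2\one_{i\notin S^\ell}\mid\mathcal T\big]\leq(16v_i^\ell)^2 .
\end{equation}
By Theorem \ref{thm:estimate}(ii) we get $\EE[\chi_\ell(z_i^\ell)^2\mid\mathcal T]\leq\bar z_i^2$, where $\bar z\coloneqq\Phi(16v^\ell)$. By the Cauchy--Schwarz inequality, also $\EE[\chi_\ell z_i^\ell\mid\mathcal T]\leq\bar z_i$ and $\EE[\chi_\ell z_i^\ell z_{i'}^\ell\mid\mathcal T]\leq\bar z_i\bar z_{i'}$.

The vector $\bar z$ is the image under $\Phi$ of a fixed vector, and it is independent of the control window. We may therefore use Theorem \ref{thm:estimate}(iii) and Lemma \ref{lem:hash}. Since $\|v^\ell\|^2\leq\theta_\ell\Lambda_\ell$, they give
\begin{equation}\label{eq:moments}
\begin{aligned}
 \EE\,\chi_\ell\|z^\ell\|_1&\lesssim\Lambda_\ell+\sqrt k\,\sigma,&\qquad
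 \EE\,\chi_\ell\|z^\ell\|^2&\lesssim\theta_\ell\Lambda_\ell+\sigma^2,\\
 \EE\,\chi_\ell\Gamma_i(z^\ell)&\lesssim\frac{\Lambda_\ell}L+\frac\sigma{\sqrt L},&
 \EE\,\chi_\ell\Gamma(z^\ell)&\lesssim\frac{\Lambda_\ell^2}L+\sigma^2 .
\end{aligned}
\end{equation}

\emph{Step 4: The first failure.} The event $\mathcal G$ fails with probability $\OO(\gamma)$. We now bound the probability that $\mathcal G$ holds and the first failure before round $\ell^*$ is of each given type.

A nonempty class has $M_r\geq|H^{(r)}|\theta_r/2$ and $\theta_r\geq\sigma/\sqrt k$. By Markov's inequality, \eqref{eq:moments} and \eqref{eq:canonical}, type (a) has probability
\[
 \lesssim\sum_{r:\,H^{(r)}\neq\emptyset}\Big(\frac{W_r}{L\theta_r}+\frac\sigma{\sqrt L\,\theta_r}\Big)\lesssim\gamma+\sqrt\gamma .
\]
For type (b) we use Markov's inequality, and for type (d) we use Theorem \ref{thm:locate} with \eqref{eq:adequate}. The terms $B/L^2$ add up to at most $1/L$. By Lemma \ref{lem:control}, \eqref{eq:moments}, \eqref{eq:canonical} and \eqref{eq:stop}, these two types have probability
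\[
 \lesssim\frac1L+\sum_{\ell<\ell^*}\frac{\EE\,\chi_\ell\Delta_\ell}{\theta_\ell\Lambda_\ell}
 \lesssim\frac1L+\sum_{\ell<\ell^*}\Big(\frac{\Lambda_\ell}{L\theta_\ell}+\frac{\sigma^2}{\theta_\ell\Lambda_\ell}\Big)\lesssim\gamma .
\]
For type (c), note that $\lambda_\ell/\theta_\ell=\frac23\lambda_{\ell-1}/\theta_{\ell-1}+2V(Z^\ell)/\theta_\ell$ and that $\chi_\ell$ is nonincreasing. The same four references give
\begin{align*}
 \EE\sum_{\ell<\ell^*}\chi_\ell u_\ell
 &\lesssim\sum_{\ell<\ell^*}\EE\,\chi_\ell\Big(\frac{V(Z^\ell)}{\theta_\ell}+\frac{\|p(Z^\ell)\|_1}{\theta_\ell^2}\Big)\\
 &\lesssim\sum_{\ell<\ell^*}\Big(\frac{\Lambda_\ell}{\theta_\ell}+\frac{\sqrt L\,\sigma}{\theta_\ell}+\frac{\sigma^2}{\theta_\ell^2}\Big)\lesssim k .
\end{align*}
Since $B\leq2Au_\ell$ in round $\ell$, type (c) has probability $\OO(\gamma)$.

Altogether $\chi_{\ell^*}=1$ with probability $1-\OO(\sqrt\gamma)$. Finally, \eqref{eq:missed} and the definition of $\ell^*$ yield
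\[
 \EE\,\chi_{\ell^*}\sum_{i\in H\setminus S^{\ell^*}}w_i^2\lesssim\theta_{\ell^*}\Lambda_{\ell^*}<\sigma^2/\gamma .
\]
So with probability $1-\OO(\sqrt\gamma)$ we have $\sum_{i\notin S}w_i^2\leq(2+\gamma^{-2})\sigma^2$. As $\frac1{2C_0}<\gamma\leq\frac1{C_0}$, a sufficiently large $C_0$ proves the theorem.
\end{proof}

\subsection{The Complete Algorithm}
Once the dominant blocks have been subtracted, the signal-to-noise ratio is bounded. A constant number of further steps with new samples then suffices.

\begin{thm}\label{thm:main}
Fix $\varepsilon\in(0,1)$. There is a randomized adaptive algorithm with the following property. Given $N=2^J$, $1\leq K\leq s\leq N$, $\delta\in(0,\frac12)$ and access to $\x\dct$ for any $\x\in\RR^N$ with $\|\x\|_2\leq1$, it reads $\OO(s+K\log N)$ samples and performs $s\,(\log\frac N\delta)^{\OO(1)}$ operations in exact arithmetic. It returns a vector $\x'$, supported on $\OO(K)$ intervals of total length $\OO(s)$, that satisfies \eqref{eq:goal} with probability at least $9/10$. The constants depend only on $\varepsilon$.
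\end{thm}
\begin{proof}
Let $\varepsilon'$ be a sufficiently small absolute multiple of $\varepsilon$. We run Algorithm \ref{alg:support} and condition on an output $S$ that satisfies the conclusion of Theorem \ref{thm:support}.

We read a new table whose size is a large constant times $|S|+1$, and put $Z\coloneqq X-\Est(S)$. Theorem \ref{thm:estimate} with $H=S$ and $v=0$ shows that $\|Z\|^2\leq C_1\sigma^2$ with probability at least $0.98$, where $C_1$ is absolute. We condition on this event too.

Next we run steps 1) to 3) of \Loc\ on $Z$ with $p=0$ and $B=\lceil C_2k/\varepsilon'\rceil$. We do so $\lceil\log_2(1/\varepsilon')\rceil$ times independently, and we let $S'$ be the union of $S$ and all candidates. These steps do not use the threshold, so for the analysis we may take $\theta^2\coloneqq\varepsilon'\sigma^2/k$.

We have $\Delta(Z,0)\leq42\|Z\|^2$. For large $C_2$, Theorem \ref{thm:locate} therefore shows that each $i\notin S$ with $w_i\geq\theta$ is a candidate in a given run with probability at least $1/2$. So it lies outside $S'$ with probability at most $\varepsilon'$. By Markov's inequality, the blocks with $w_i\geq\theta$ outside $S'$ have total squared norm $\lesssim\varepsilon'\sigma^2$ with probability at least $0.98$. The blocks with $w_i<\theta$ have total squared norm at most $\sigma_k^2+k\theta^2$. In this case
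\[
 \sum_{i\notin S'}w_i^2\leq\sigma_k^2+\OO(\varepsilon')\,\sigma^2 .
\]
Finally we read a new table whose size is the smallest power of two that is at least $|S'|/\varepsilon'$, and put $X'\coloneqq\Est(S')$. By Theorem \ref{thm:estimate} with $H=S'$ and $v=0$, the squared error on $S'$ is $\lesssim\varepsilon'\sigma^2$ with probability at least $0.98$.

Thus, with total probability at least $0.9$,
\[
 \|X-X'\|^2\leq\sigma_k^2+\OO(\varepsilon')(\sigma_k^2+\delta^2)\leq\big((1+\varepsilon)\sigma_k+\delta\big)^2 .
\]
Let $\y'\in\CC^{2N}$ have the blocks $X_i'$, and define $x_l'\coloneqq2^{-1/2}\operatorname{Re}(y_l'+y_{2N-1-l}')$. This is a scaled reflected periodization in the sense of \cite{BP}. It does not increase norms and maps $\y$ to $\x$. All claims now follow from \eqref{eq:reduction}.
\end{proof}

\begin{rem}
The proof uses $\x\dct$ only through the Fourier coefficients $f(t)$ in Lemma \ref{lem:access}. Theorem \ref{thm:main} therefore also holds for the discrete Fourier transform of complex vectors whose length is a power of two.

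Noise in the data is covered as well. Suppose that $\x$ is supported on $K$ intervals of total length $s$ and that we can only read $\x\dct+\boldsymbol\eta$, a vector of norm at most $1$, where $\boldsymbol\eta$ is arbitrary but fixed. Since the DCT is orthogonal, the output satisfies $\|\x-\x'\|_2\leq(2+\varepsilon)\|\boldsymbol\eta\|_2+\delta$ with probability at least $9/10$.
\end{rem}

\section{A Lower Bound on the Number of Samples}\label{sec:lower}
We follow the channel capacity arguments of \cite{PrW,HIKP}. The factor $\log\log N$ lost in \cite{HIKP} comes from peaks in the transforms of the test vectors, which an adaptive algorithm might seek out. We cut these peaks off and count the change as noise.

\begin{thm}\label{thm:lower}
Let $c_0\geq1$ and $1\leq K\leq s\leq N$. Suppose that a randomized adaptive algorithm reads at most $q$ entries of $\x\dct$. Suppose further that, for every $\x\in\RR^N$ with $\|\x\|_2\leq1$, it returns with probability at least $2/3$ a vector $\x'$ with $\|\x-\x'\|_2\leq c_0\,\sigma_{K,s}(\x)+\frac1{100}$. Then $q\geq c\,(s+K\log\frac NK)$, where $c>0$ depends only on $c_0$.
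\end{thm}
\begin{proof}
First let $\x=\mathbf g/(4\sqrt s)$, where $\mathbf g$ is standard Gaussian on the first $s$ coordinates and zero elsewhere. Then $\sigma_{K,s}(\x)=0$, and $\|\x\|\leq1$ with probability at least $15/16$. So $\|\x-\x'\|\leq\frac1{100}$ with probability at least $5/8$.

Assume that $q\leq s/2$. Given the random choices of the algorithm and the samples, $\mathbf g$ is a standard Gaussian vector in an affine space of some dimension $d\geq s/2$. The success probability is then at most
\[
 \PP(\chi_d^2\leq0.0032\,d)\leq(0.0032\,\mathrm e)^{d/2}<0.1 ,
\]
where $\chi_d^2$ is a chi-squared variable. This is a contradiction, so $q>s/2$.

It remains to treat the case $l\coloneqq\lfloor N/K\rfloor\geq16$. Choose $K$ disjoint groups of $l$ indices, and consider supports that contain one index from each group. Greedy selection gives at least $l^K/(2^Kl^{K/2})\geq l^{K/4}$ such supports, any two of which differ in at least $K/2$ groups.

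On each support we choose a vector $\mathbf u$ with entries $\pm K^{-1/2}$ and $\frac1N\sum_t|\sqrt N\,u\dct_t|^4\leq12$. This is possible because random signs satisfy the bound on average. The resulting unit vectors have mutual distances at least $1$.

Put $T\coloneqq70c_0$ and $\nu\coloneqq1/(80c_0)$. Let $\widetilde{\mathbf u}$ arise from $\mathbf u$ by clipping the numbers $\sqrt N\,u\dct_t$ to $[-T,T]$. Then $\|\mathbf u-\widetilde{\mathbf u}\|\leq\sqrt{12}/T$. Choose $\mathbf u$ uniformly from our family and set
\[
 \x\coloneqq\tfrac12\big(\widetilde{\mathbf u}+\nu N^{-1/2}\mathbf g\big),
\]
where $\mathbf g$ is now standard Gaussian in $\RR^N$. With probability at least $15/16$ we have $\|2\x-\mathbf u\|\leq\sqrt{12}/T+4\nu\leq1/(10c_0)$. In that case $\|\x\|\leq1$ and $\sigma_{K,s}(\x)\leq1/(20c_0)$, and a successful output satisfies $\|2\x'-\mathbf u\|<1/2$. So the algorithm identifies $\mathbf u$ with probability at least $5/8$.

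After scaling, each new sample is a number in $[-T,T]$ plus Gaussian noise of variance $\nu^2$ that is independent of $\mathbf u$ and of the past. Hence it adds at most $\frac12\log(1+T^2/\nu^2)$ to the mutual information between $\mathbf u$ and the observations. Fano's inequality gives
\[
 \frac q2\log\Big(1+\frac{T^2}{\nu^2}\Big)\geq\frac58\cdot\frac K4\log l-\log2 .
\]
Together with $q>s/2$ this proves the theorem.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} agree up to a constant factor if $K\leq N^{1-c}$ for a fixed $c>0$, and also if $s\geq K\log K$. In the remaining range they differ by an additive term of order at most $K\log K$, which we leave open.

\end{document}
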